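# Edge Service Placement over Fading Channels: Fading Speeds Up Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge service placement model of Chen, Xu, Ren and Zhou, a provider rents $b$ of $N$ edge sites in each time slot. Its utility is the unknown, context-dependent demand of the served users, weighted by observed delay reductions that depend on the wireless channel. We ask how channel fading affects the cost of learning, and show that it lowers the regret exponent. For $\alpha$-Hölder demand on a $D$-dimensional context space, the minimax regret over $T$ slots falls from $\tilde\Theta(T^{(\alpha+D)/(2\alpha+D)})$ to $\tilde\Theta(T^{D/(\alpha+D)})$. The contexts may be adversarial, and no margin condition is imposed. For $b\le N/2$, we determine the minimax regret up to a logarithmic factor, jointly in the horizon, the number of sites, the budget, the users per site and the depth of the fading. One algorithm attains this regret without knowing the fading law. We also prove that algorithms based on a single static grid of contexts are polynomially worse. Finally, the faster rate is extended to overlapping cells, where fading also changes the user association.

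## I. Introduction

An application service provider (ASP) can shorten its response times by renting servers at small-cell base stations (SBSs). Its budget covers only some of them, and it sees demand only where it has rented. Chen, Xu, Ren and Zhou [1] modeled this task as a contextual combinatorial multi-armed bandit (CC-MAB). Their algorithm SEEN has regret $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$.

In that model, the utility of serving a user is a product of two factors. One is the user's demand, which must be learned. The other is the delay saved per task, which is computed from the current channel gains. The analysis in [1] uses only an upper bound on the second factor. On a wireless link, however, this factor fluctuates randomly. *Does fading change how fast a good placement can be learned?*

Fading makes near-ties between sites rare, which suggests that it helps. Three difficulties stand in the way of a proof. First, the fluctuation is multiplied by the unknown demand, so it vanishes where demand is small. Second, a site that is competitive only in its best channel states is seldom observed. Third, when cells overlap, the same gains decide both the value of a link and whether the link is used.

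We propose FAME (Fading-Agnostic Multi-resolution Edge placement) and prove that it is minimax optimal up to a logarithmic factor. The analysis balances two effects. Where demand is high, fading prevents most estimation errors from changing the decision. Where demand is low, its variance is also low, so errors disappear quickly. Table I lists the resulting exponents. Its third row gives a provable benefit of dynamic partitions, a possibility raised in the conclusion of [1].

**Table I. Exponent of $T$ in the regret**

| Setting | Exponent | $\alpha=D=1$ | $\alpha=1,\ D=2$ |
|---|---|---|---|
| SEEN, upper bound [1] | $\frac{2\alpha+D}{3\alpha+D}$ | $3/4$ | $4/5$ |
| Optimal without fading (cf. [4]–[6]) | $\frac{\alpha+D}{2\alpha+D}$ | $2/3$ | $3/4$ |
| Fading, static grid, lower bound (Theorem 5) | $\frac{\alpha+2D}{3\alpha+2D}$ | $3/5$ | $5/7$ |
| **Optimal with fading (Theorems 1–3)** | $\frac{D}{\alpha+D}$ | $1/2$ | $2/3$ |
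| Optimal with fading and a demand floor (Theorem 4) | $\frac{\alpha+D}{3\alpha+D}$ | $1/2$ | $3/5$ |

Section II discusses earlier work and Section III defines the model. Section IV gives the algorithm and the regret bounds, Section V treats overlapping coverage, and Section VI concludes. All proofs are in the appendices.

## II. Related Work

The framework of [1] has been extended to submodular rewards [2] and to edge resource rental [3]. For Lipschitz rewards, Nika, Elahi and Tekin [4] used adaptive discretization to obtain regret $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$, where $\bar D$ can be as large as $D$. In the worst case this is the classical exponent of nonparametric contextual bandits [5], [6].

Perchet and Rigollet [6] obtain the faster rate $T^{1-\alpha(1+\beta)/(2\alpha+D)}$ under a margin condition with exponent $\beta$. Their contexts are i.i.d. with density bounded above and below, and they use adaptive bins to handle large $\beta$. Our model makes neither assumption. Theorem 4 also shows that their rate for $\beta=1$ does not carry over, even when demand is bounded below. The exponent found there corresponds to the mild-density classification rate of Audibert and Tsybakov [7].

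Observed randomness is known to help in other settings. Fading raises throughput through multiuser diversity [8], and perturbed contexts make greedy algorithms effective in linear bandits [9]. In opportunistic bandits [10], one observed load multiplies all arms, so the best arm never changes. The closest idea to ours is that of Hummel and McAfee [11]. They study an advertisement with an uncertain click rate that faces random competing bids, and show in a discounted Bayesian model that exploration has little value. These works do not give nonparametric minimax rates.

The exponent $D/(\alpha+D)$ was found by Bilodeau, Foster and Roy [12] for full-information prediction under logarithmic loss. Here it arises with a linear utility and bandit feedback. Our proofs use variance-sensitive confidence bounds in the spirit of [13] and standard change-of-measure arguments [14]. For overlapping cells we adapt the isolation argument of [15], [16].

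## III. System Model

### A. Edge System and ASP Utility

There are $N\ge2$ SBSs, and the ASP may rent at most $b$ of them per slot, where $1\le b<N$. In each slot, every SBS covers at most $M$ users. A *link* $e=(n,m)$ consists of an SBS $n$ and a user $m$ that it covers in a given slot. We usually omit the slot index. Coverage areas are disjoint until Section V.

The *weight* of a link is its normalized delay reduction $u_e\in[-1,1]$. In the delay model of [1],

$$u_e=\frac1{\tilde u^{\max}}\left(Q_{0,m}-\frac{\eta}{f_n}-\frac{\lambda}{W\log_2(1+\gamma_e)}\right).\tag{1}$$

Here $Q_{0,m}$ is the cloud delay, $\eta/f_n$ is the edge processing time, $\lambda$ is the task size, $W$ is the bandwidth, and $\tilde u^{\max}$ bounds the absolute delay reduction. The signal-to-interference-plus-noise ratio $\gamma_e$ is proportional to the channel gain $H_e$.

Each link has a context $x_e\in[0,1]^D$ and an expected demand $\mu_e=\mu_n(x_e)\in[0,1]$. The functions $\mu_n$ are unknown.

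**Assumption 1 (Hölder condition).** There are known $L>0$ and $\alpha\in(0,1]$ such that $|\mu_n(x)-\mu_n(x')|\le L\|x-x'\|^\alpha$ for all $n,x,x'$.

An exponent above one would force each $\mu_n$ to be constant. Throughout, we write $\rho=D/\alpha\ge1$.

### B. Problem Formulation

Each slot $t=1,\dots,T$ has four steps.

1. The environment chooses the users and their contexts, possibly depending on the past. Let $\mathcal F_t$ contain everything up to this point.
2. The weights are drawn. The ASP observes the contexts and the weights, as in [1].
3. The ASP rents a set $S^t$ with $|S^t|\le b$.
4. The ASP observes the demands of the served users. Given everything so far, these are independent, lie in $[0,1]$, and have means $\mu_e$.

### C. Channel Fading

**Assumption 2 (Fading of depth $\sigma$).** Fix a slot $t$, an SBS $n$ and a probability vector $(\omega_m)$ on its users. Given $\mathcal F_t$ and the weights at all other SBSs, the average $\sum_m\omega_m u_{(n,m)}$ has a density bounded by $1/\sigma$.

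The condition weakens as $\sigma$ decreases, so we take $\sigma\in[0,1/4]$. The value $\sigma=0$ imposes no condition and allows constant channels. Dependence across slots and across SBSs is permitted.

To relate the assumption to (1), condition on $\mathcal F_t$ and on all channel and delay variables of slot $t$ other than $H_e$. Suppose that $\gamma_e$ then has a density $\psi$ with

$$\psi(\gamma)(1+\gamma)\ln^2(1+\gamma)\le B.$$

A finite $B$ exists for any fixed Rayleigh, Rician, Nakagami or log-normal law conditioned on exceeding a positive outage threshold. Such a threshold also keeps the transmission delay bounded. By a change of variables, $u_e$ has conditional density at most $1/\sigma_0$, where

$$\sigma_0=\min\left\{\frac14,\ \frac{\lambda\ln2}{BW\tilde u^{\max}}\right\}.\tag{2}$$

Some $\omega_m$ is at least $1/M$, so Assumption 2 holds with $\sigma=\sigma_0/M$.

### D. Oracle Benchmark Solution

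Let $E^t(S)$ be the set of links served under placement $S$, and let $U^t(S)=\sum_{e\in E^t(S)}u_e\mu_e$. The oracle knows every $\mu_n$, sees the current weights, and rents a maximizer $S^{*t}$ of $U^t$ over $|S|\le b$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T \mathrm{reg}^t,\qquad \mathrm{reg}^t=U^t(S^{*t})-U^t(S^t).$$

## IV. CC-MAB over Fading Channels

### A. Algorithm Structure

Let $J=\lceil\log_2T\rceil$ and $\delta_j=2^{-j}$ for $j=0,\dots,J$. At level $j$, each SBS divides its context space into

$$K_j=\left\lceil\sqrt D\,(L/\delta_j)^{1/\alpha}\right\rceil^D=O(\delta_j^{-\rho})$$

equal hypercubes. On each of them, $\mu_n$ varies by at most $\delta_j$. For every hypercube $p$, SBS $n$ keeps a counter $C_n(p)$ and the sample mean $\hat d_n(p)$ of the demands observed there.

Put $\ell=\ln(4N^2M^2T^2\sum_jK_j)$, so that $J+1\le\ell=O(\log(NMT))$. A level-$j$ hypercube with a positive counter supplies the interval

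$$\left[\left(\sqrt{\hat d_n(p)}-r\right)_+^2-\delta_j,\ \ \left(\sqrt{\hat d_n(p)}+r\right)^2+\delta_j\right],\qquad r=\sqrt{\ell/C_n(p)}.\tag{3}$$

**Algorithm 1 (FAME).** In each slot:

1. For each link $e=(n,m)$, intersect $[0,1]$ with the intervals (3) of all hypercubes of SBS $n$ that contain $x_e$. Call the result $I_e$. If it is empty, set $I_e=[0,1]$.
2. Compute the optimistic value $\bar v_e=\max_{y\in I_e}u_ey$.
3. Rent a set $S^t$ that maximizes $\sum_{e\in E^t(S)}\bar v_e$ over $|S|\le b$.
4. Record each observed demand at the serving SBS, at all $J+1$ levels.

The algorithm uses neither $\sigma$ nor the fading law.

### B. Analysis of the Regret

With the convention $1/0=\infty$, define

$$\varepsilon_1=\Big(\frac N{bT}\Big)^{\frac1\rho},\qquad \varepsilon_2=\Big(\frac N{bMT}\Big)^{\frac1{\rho+2}},\qquad \varepsilon_3=\Big(\frac{N^2}{\sigma b^2MT}\Big)^{\frac1{\rho+1}},$$

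$$\varepsilon=\min\big\{1,\ \max\{\varepsilon_1,\ \min\{\varepsilon_2,\varepsilon_3\}\}\big\}.\tag{4}$$

The constants in the next two theorems depend only on $L$, $\alpha$ and $D$.

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, FAME satisfies

$$R(T)=O\big(bMT\varepsilon\,\log^{3/2}(NMT)\big).$$

*Proof.* See Appendix A.

**Theorem 2 (Lower bound).** Let $b\le N/2$, $M,T\ge1$ and $\sigma\in[0,1/4]$. Every policy has $R(T)=\Omega(bMT\varepsilon)$ on some instance that satisfies Assumptions 1 and 2. The contexts and weights of this instance are i.i.d. across slots.

*Proof.* See Appendix B.

In (4), $\varepsilon_1$ is the cost of first visits to new contexts, $\varepsilon_2$ is the cost of noise on a constant channel, and $\varepsilon_3$ is the cost of noise under fading. We have $\varepsilon_3<\varepsilon_2$ exactly when $\sigma>(N/b)\varepsilon_2$. For fixed $N$, $b\le N/2$ and $M$, the minimax regret is therefore

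$$\tilde\Theta\Big(\min\Big\{T^{\frac{\alpha+D}{2\alpha+D}},\ \ \sigma^{-\frac{\alpha}{\alpha+D}}\,T^{\frac D{\alpha+D}}\Big\}\Big).$$

Fading thus begins to help at a depth of order $T^{-\alpha/(2\alpha+D)}$.

Theorem 2 chooses the fading law. The next result shows that the exponent does not depend on this choice.

**Theorem 3 (Every fading law).** Fix $N$, $b$, $M$ and a law for the $N\times M$ array of weights. Suppose that, with positive probability, more than $b$ SBSs have positive total weight. If the arrays are i.i.d. from this law, every policy has worst-case regret $\Omega(T^{D/(\alpha+D)})$ under Assumption 1. If the law also satisfies Assumption 2 with $\sigma>0$, FAME attains this order within a factor $O(\log^{3/2}T)$.

*Proof.* See Appendix B.

The hard instances behind Theorem 3 have low demand. Excluding them improves the rate further when $D>\alpha$.

**Theorem 4 (Demand floor).** Fix $N$, $b$, $M$, $\sigma>0$ and $\mu_{\min}>0$. If Assumptions 1 and 2 hold and $\mu_n\ge\mu_{\min}$ for all $n$, then FAME has regret $O(T^{(\alpha+D)/(3\alpha+D)}\log T)$. For $N=2$, $b=M=1$ and $\sigma=\mu_{\min}=1/4$, every policy has worst-case regret $\Omega(T^{(\alpha+D)/(3\alpha+D)})$.

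*Proof.* See Appendix C.

Call a policy *static* if it fixes one uniform grid for all SBSs and bases each decision only on:

- the slot number, fresh randomness and the current weights;
- the hypercubes that contain the current contexts;
- the demands that each SBS has recorded in the hypercubes of its current users.

The grid may depend on $T$ and on all model parameters. SEEN is static.

**Theorem 5 (Static partitions are suboptimal).** Let $N=2$, $b=M=1$ and $\sigma=1/4$. Under Assumptions 1 and 2, every static policy has worst-case regret $\Omega(T^{(\alpha+2D)/(3\alpha+2D)})$. If the two SBSs must also fade independently, its worst-case regret is $\Omega(T^{(\alpha+3D)/(4\alpha+3D)})$. Both exponents exceed $D/(\alpha+D)$.

*Proof.* See Appendix C.

### C. Complexity and Scalability

Each link touches $J+1$ hypercubes, and Step 3 is a sort. A slot therefore takes $O(NMD\log T+N\log N)$ operations. Only visited hypercubes need to be stored, and each SBS reports one number to the ASP.

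The SBSs may also have different context spaces, as in [1]. The upper bounds use only that level $j$ has $O(\delta_j^{-\rho})$ cells of variation at most $\delta_j$. They therefore hold with $\rho=\max_nD_n/\alpha_n$.

## V. Edge Service Placement with Coverage Overlapping

### A. User Association

Now let each user be covered by at most $k$ SBSs. The ASP observes the gains together with the weights. Following [1], a user attaches to the rented covering SBS with the largest gain, with ties broken by index. Its expected demand is $\mu_e$, where $e$ is the serving link. This rule defines $E^t(S)$, and $|E^t(S)|\le bM$ still holds.

**Assumption 3 (Link fading).** There is $\sigma_0\in(0,1/4]$ such that each $u_e$ has density at most $1/\sigma_0$, given $\mathcal F_t$ and the gains and weights of all other links.

The weight $u_e$ may depend on its own gain $H_e$. In particular, the channels leading to (2) satisfy this assumption.

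### B. Algorithm Structure

FAME-O is Algorithm 1 with the new sets $E^t(S)$. Step 3 becomes the disjunctively constrained knapsack problem of [1], which we assume is solved exactly.

**Theorem 6 (Regret bound for FAME-O).** Under Assumptions 1 and 3, FAME-O satisfies the bound of Theorem 1 with $\sigma=\sigma_0/(kbM)$. In particular, its regret is $\tilde O(T^{D/(\alpha+D)})$ when the other parameters are fixed.

*Proof.* See Appendix D.

Disjoint cells with one user each are a special case of this model. By Theorem 2, the dependence on $T$ and $\sigma_0$ is therefore optimal up to logarithms for fixed $N$, $b\le N/2$, $M$ and $k$.

## VI. Conclusion

Observed channel fading lowers the minimax regret exponent of edge service placement to $D/(\alpha+D)$, with or without overlapping coverage. The gain requires no knowledge of the fading law, but a single static grid cannot realize all of it. We have not removed the logarithmic gap or treated unknown smoothness. The sharp dependence on network size also remains open for overlapping cells, for $b>N/2$, and for users that fade independently within a cell.

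## References

[1] L. Chen, J. Xu, S. Ren and P. Zhou, "Spatio-temporal edge service placement: A bandit learning approach," arXiv:1810.03069, 2018.

[2] L. Chen, J. Xu and Z. Lu, "Contextual combinatorial multi-armed bandits with volatile arms and submodular reward," *NeurIPS*, 2018.

[3] L. Chen and J. Xu, "Budget-constrained edge service provisioning with demand estimation via bandit learning," arXiv:1903.09080, 2019.

[4] A. Nika, S. Elahi and C. Tekin, "Contextual combinatorial volatile multi-armed bandit with adaptive discretization," *AISTATS*, 2020.

[5] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[6] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, vol. 41, 2013.

[7] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, 2007.

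[8] P. Viswanath, D. Tse and R. Laroia, "Opportunistic beamforming using dumb antennas," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[9] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," *NeurIPS*, 2018.

[10] H. Wu, X. Guo and X. Liu, "Adaptive exploration-exploitation tradeoff for opportunistic bandits," *ICML*, 2018.

[11] P. Hummel and R. P. McAfee, "Machine learning in an auction environment," *J. Mach. Learn. Res.*, vol. 17, 2016.

[12] B. Bilodeau, D. J. Foster and D. M. Roy, "Tight bounds on minimax regret under logarithmic loss via self-concordance," *ICML*, 2020.

[13] J.-Y. Audibert, R. Munos and C. Szepesvári, "Exploration-exploitation tradeoff using variance estimates in multi-armed bandits," *Theoret. Comput. Sci.*, vol. 410, 2009.

[14] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

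[15] K. Mulmuley, U. Vazirani and V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[16] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

## Appendix A: Proof of Theorem 1

Write $v_e=u_e\mu_e$, and let $w_e$ be the length of $I_e$. For a link of slot $t$, both $w_e$ and $\mu_e$ are $\mathcal F_t$-measurable. We first control the intervals, then charge the regret to individual links, and finally count the charged links.

**Lemma 1 (Confidence intervals).** There is an event $G$ with $\mathbb P(G)\ge1-1/(2NMT)$ on which every link $e$ of every slot satisfies:

(i) $\mu_e\in I_e$, and hence $0\le\bar v_e-v_e\le w_e$.

(ii) If the level-$j$ hypercube of $e$ starts the slot with counter at least $\ell(\mu_e+\delta_j)/\delta_j^2$, then $w_e\le11\delta_j$.

*Proof.* Fix an SBS, a level-$j$ hypercube and a count $c\le MT$. Let $\underline\mu$ and $\bar\mu$ be the infimum and supremum of the expected demand on the hypercube. Put $r=\sqrt{\ell/c}$.

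Reveal the observed demands one at a time. Whether a demand belongs to this hypercube is known before its value is revealed. For $d\in[0,1]$ we have $\exp(\xi d)\le1+d(\exp\xi-1)$. Hence the running product of the factors

$$\exp\big(\xi d-\nu(\exp\xi-1)\big)$$

over the first $c$ demands in the hypercube is a supermartingale. Here $\nu=\bar\mu$ if $\xi\ge0$, and $\nu=\underline\mu$ if $\xi<0$.

Let $\hat d$ be the mean of these $c$ demands, when that many occur. Consider the event $\hat d\ge y$ with $y>\nu=\bar\mu>0$, or the event $\hat d\le y$ with $0<y<\nu=\underline\mu$. Markov's inequality with $\xi=\ln(y/\nu)$ bounds the probability of either event by

$$\exp\big(-c\,[y\ln(y/\nu)-y+\nu]\big)\le\exp\big(-c(\sqrt y-\sqrt\nu)^2\big).$$

The last step uses $\ln(y/\nu)\ge2(1-\sqrt{\nu/y})$. Therefore

$$\sqrt{\underline\mu}-r\le\sqrt{\hat d}\le\sqrt{\bar\mu}+r\tag{5}$$

fails with probability at most $2\exp(-\ell)$. The upper inequality is trivial if $\bar\mu=0$, and the lower one is trivial if $\sqrt{\underline\mu}\le r$. A union bound over the $NMT\sum_jK_j$ choices defines $G$.

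Since $\bar\mu-\delta_j\le\mu_e\le\underline\mu+\delta_j$, (5) places $\mu_e$ in the interval (3). This proves (i). The length of (3) is at most

$$2\delta_j+4r\sqrt{\hat d}+r^2\le2\delta_j+4r\sqrt{\mu_e+\delta_j}+5r^2.$$

Under the hypothesis of (ii), $r^2\le\delta_j^2/(\mu_e+\delta_j)\le\delta_j$, so the length is at most $11\delta_j$. ∎

**Lemma 2 (Charging).** Each link $e$ of slot $t$ has an event $A_e$ such that

$$\mathrm{reg}^t\le2\sum_{e\in E^t(S^t)}w_e\mathbf 1_{A_e}\quad\text{on }G,\tag{6}$$

$$\mathbb P(A_e\mid\mathcal F_t)\le\frac{2w_e}{\sigma\mu_e}\quad\text{whenever }\sigma\mu_e>0.\tag{7}$$

*Proof.* Add $b$ dummy SBSs without users, and use them to pad $S^t$ and $S^{*t}$ to size $b$. Let $V_n$, $\bar V_n$ and $\Lambda_n$ be the sums of $v_e$, $\bar v_e$ and $\mu_e$ over the links of SBS $n$. Let $\tau_n$ be the $b$-th largest of the values $\bar V_{n'}$ with $n'\ne n$, and put $g_n=\tau_n-V_n$. For a link $e$ of SBS $n$, define

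$$A_e=\{g_n>0,\ \ g_n\mu_e\le2\Lambda_nw_e\}.$$

Work on $G$. If $n\in S^t$ and $n'\notin S^t$, then $V_{n'}\le\bar V_{n'}\le\tau_n\le\bar V_n$. Pairing $S^t\setminus S^{*t}$ with $S^{*t}\setminus S^t$ gives

$$\mathrm{reg}^t\le\sum_{n\in S^t}(g_n)_+.$$

Take $n\in S^t$ with $g_n>0$. Then $g_n\le\bar V_n-V_n\le\sum_ew_e$, where the sum runs over the links of $n$. A link for which $A_e$ fails has $\mu_e>0$ and $w_e<g_n\mu_e/(2\Lambda_n)$. Such links contribute at most $g_n/2$ in total. Thus $g_n\le2\sum_ew_e\mathbf 1_{A_e}$, which proves (6).

The threshold $\tau_n$ is determined by $\mathcal F_t$ and the weights at the other SBSs. If $\mu_e>0$, the event $A_e$ confines $V_n/\Lambda_n$ to an interval of length $2w_e/\mu_e$ ending at $\tau_n/\Lambda_n$. This ratio is an average of the weights of SBS $n$, so Assumption 2 gives (7). ∎

Call a link *charged* if it is served and $A_e$ occurs. Let $Z_{n,j}$ count the charged links of SBS $n$, over all slots, with $11\delta_j<w_e\le22\delta_j$.

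**Lemma 3 (Bound for one level).**

$$\delta_j\,\mathbb E[Z_{n,j}\mathbf 1_G]=O\Big(M\delta_j^{1-\rho}+\min\Big\{\ell\delta_j^{-1-\rho},\ \ \ell\delta_j^{-\rho}+\sqrt{\ell MT/\sigma}\;\delta_j^{(1-\rho)/2}\Big\}\Big).$$

*Proof.* Fix $a>0$ and split the counted links according to whether $\mu_e\le a$.

By Lemma 1(ii), on $G$ a counted link with $\mu_e\le a$ starts its slot with a level-$j$ counter below $\ell(a+\delta_j)/\delta_j^2$. Serving the link increments that counter, and one slot adds at most $M$ to it. The number of these links is therefore at most

$$K_j\big(M+\ell(a+\delta_j)/\delta_j^2\big).\tag{8}$$

SBS $n$ has at most $MT$ links in total. By (7), the expected number of counted links with $\mu_e>a$ is at most

$$44MT\delta_j/(\sigma a).\tag{9}$$

For $a=1$ the second group is empty, and (8) gives the first bound. For $\sigma>0$, taking $a=\sqrt{MT\delta_j^3/(\sigma\ell K_j)}$ and adding (8) and (9) gives the second. ∎

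*Proof of Theorem 1.* Since $\mathrm{reg}^t\le2bM$, the complement of $G$ contributes at most $1$ to the regret. Since $w_e\le1$, inequality (6) gives, for every $0\le j^*\le J$,

$$R(T)\le1+2\,\mathbb E\sum_{\substack{e\text{ charged}\\ w_e\le11\delta_{j^*}}}w_e+44\sum_{n=1}^N\sum_{j\le j^*}\delta_j\,\mathbb E[Z_{n,j}\mathbf 1_G].\tag{10}$$

The theorem is trivial if $\varepsilon=1$. Otherwise $\varepsilon\ge\varepsilon_1\ge1/T$, so we can choose $j^*\le J$ with $\varepsilon\le\delta_{j^*}<2\varepsilon$. At most $bMT$ links are served, so the first two terms of (10) are $O(bMT\varepsilon)$.

Because $\rho\ge1$, no exponent of $\delta_j$ in Lemma 3 is positive. There are at most $\ell$ levels, and the terms $\delta_j^{-1-\rho}$ and $\delta_j^{-\rho}$ sum geometrically. The last term of (10) is thus

$$O\Big(\ell NM\varepsilon^{1-\rho}+N\min\Big\{\ell\varepsilon^{-1-\rho},\ \ \ell\varepsilon^{-\rho}+\ell^{3/2}\sqrt{MT/\sigma}\;\varepsilon^{(1-\rho)/2}\Big\}\Big).$$

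Now use the following implications.

- If $\varepsilon\ge\varepsilon_1$, then $NM\varepsilon^{1-\rho}\le bMT\varepsilon$.
- If $\varepsilon\ge\varepsilon_2$, then $N\varepsilon^{-1-\rho}\le bMT\varepsilon$.
- If $\varepsilon\ge\varepsilon_3$, then $N\sqrt{MT/\sigma}\,\varepsilon^{(1-\rho)/2}\le bMT\varepsilon$. Since $N/(\sigma b)\ge1$, also $N\varepsilon^{-\rho}\le bMT\varepsilon$.

By (4), the first hypothesis holds, and so does at least one of the other two. ∎

## Appendix B: Proofs of Theorems 2 and 3

Both proofs use the following family of instances. Take $a\ge0$ and $\zeta>0$ with $y:=a+\zeta\le1/2$. A regular grid provides $K\ge(L/\zeta)^\rho$ points $z_1,\dots,z_K\in[0,1]^D$ at mutual distances at least $(\zeta/L)^{1/\alpha}$. For $\theta\in\{0,1\}^{N\times K}$, set

$$\mu_n(x)=a+\max_i\,\theta_{n,i}\big(\zeta-L\|x-z_i\|^\alpha\big)_+.\tag{11}$$

These functions satisfy Assumption 1, and $\mu_n(z_i)=a+\zeta\theta_{n,i}$.

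In slot $t$, an index $i_t$ is drawn uniformly and independently. Every SBS has $M$ users, all with context $z_{i_t}$. Demands are Bernoulli. The weight array of each slot is drawn from a fixed law, independently of $\theta$, $i_t$ and the past.

Give the $\theta_{n,i}$ independent Bernoulli$(\pi)$ priors, with $0<\pi\le1/2$. It suffices to bound the regret averaged over this prior. Histories include the policy's internal randomness. Let $\hat\theta^t_{n,i}$ be the posterior mean of $\theta_{n,i}$ before slot $t$. For a vector, let $\mathrm{top}_b$ denote the sum of its $b$ largest entries.

**Lemma 4 (Information bound).** For every policy and every $t\le T$,

$$\sum_n\mathbb E(\hat\theta^t_{n,i_t}-\pi)_+\le\pi N\Delta,\qquad\text{where}\quad\Delta=\min\left\{\frac{2bT}{NK},\ \sqrt{\frac{2bMT\zeta^2}{NKy}}\right\}.$$

*Proof.* Fix $(n,i)$. Let $P^0$ and $P^1$ be the laws of the full history given $\theta_{n,i}=0$ and $\theta_{n,i}=1$. Let $\Delta_{n,i}$ be their total variation distance. Bayes' rule, applied to the history before slot $t$, gives

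$$\mathbb E(\hat\theta^t_{n,i}-\pi)_+\le\pi(1-\pi)\Delta_{n,i}.$$

Let $X_{n,i}$ count the slots in which $i_t=i$ and SBS $n$ is rented. The two laws agree on $\{X_{n,i}=0\}$, so $\Delta_{n,i}\le\mathbb E^0X_{n,i}$.

The Bernoulli divergence satisfies $\mathrm{kl}(a,y)\le\zeta^2/(y(1-y))\le2\zeta^2/y$. Apply the chain rule for each value of the other coordinates of $\theta$, then convexity and Pinsker's inequality. This gives $\Delta_{n,i}^2\le(M\zeta^2/y)\,\mathbb E^0X_{n,i}$.

Finally, $\mathbb E^0X_{n,i}\le2\,\mathbb EX_{n,i}$ and $\sum_{n,i}X_{n,i}\le bT$. By Jensen's inequality, the average of $\Delta_{n,i}$ over $(n,i)$ is at most $\Delta$. The claim follows because $i_t$ is uniform and independent of the past. ∎

*Proof of Theorem 2.* Give all users of SBS $n$ a common weight $u_n$, independent across SBSs and uniform on $[1-\sigma,1]$. Assumption 2 holds. For a constant $c_0\le1/4$ to be chosen, set

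$$\zeta=c_0\varepsilon,\qquad y=\min\Big\{\frac12,\frac{\zeta N}{4\sigma b}\Big\},\qquad q=\min\Big\{1,\frac{\zeta}{2\sigma y}\Big\},\qquad s=\Big\lfloor\frac{qN}b\Big\rfloor,\qquad\pi=\frac1s.$$

Since $\sigma\le1/4$ and $N\ge2b$, we have $y\ge2\zeta$ and $q\ge2b/N$. It follows that

$$a=y-\zeta\ge y/2,\qquad s\ge2,\qquad bs\le qN,\qquad \pi q\le2b/N.$$

Fix a slot and divide all utilities by $M$. Order the weights as $u_{(1)}\ge\dots\ge u_{(N)}$, with ties broken by index. Call the first $b$ SBSs *leaders*. Renting them has expected utility $V_0=(a+\zeta\pi)\,\mathbb E\,\mathrm{top}_b(u)$.

*The oracle.* Assign to each leader its own group of $s-1$ SBSs from ranks $b+1,\dots,bs$. If a leader has $\theta_{n,i_t}=0$ and its group contains an SBS with $\theta_{n',i_t}=1$, replace the leader by that SBS. Whatever the weights, this happens with probability

$$(1-\pi)\big(1-(1-\pi)^{s-1}\big)\ge1/4.$$

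A replacement gains at least $yu_{(bs)}-a=\zeta-y(1-u_{(bs)})$. Moreover,

$$\mathbb E(1-u_{(bs)})=\frac{\sigma bs}{N+1}\le\sigma q\le\frac{\zeta}{2y}.$$

The oracle therefore earns at least $V_0+b\zeta/8$ in expectation.

*The policy.* Given the policy's information, SBS $n$ has expected utility at most

$$Y_n=u_n(a+\zeta\pi)+\zeta(\hat\theta^t_{n,i_t}-\pi)_+.$$

Let $\mathcal B_n$ be the event that $u_n+2\zeta/y$ is at least the $b$-th largest of the other weights. Since $a\ge y/2$, outside $\mathcal B_n$ at least $b$ entries of $Y$ strictly exceed $Y_n$. Hence

$$\mathrm{top}_b(Y)\le(a+\zeta\pi)\,\mathrm{top}_b(u)+\zeta\sum_n(\hat\theta^t_{n,i_t}-\pi)_+\mathbf 1_{\mathcal B_n}.$$

If $q<1$, then $\mathbb P(\mathcal B_n)\le b/N+2\zeta/(\sigma y)\le5q$. If $q=1$, the bound $5q$ is trivial. The event $\mathcal B_n$ is independent of $\hat\theta^t_{n,i_t}$. By Lemma 4, the policy earns at most

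$$V_0+5q\zeta\pi N\Delta\le V_0+10b\zeta\Delta.$$

*Choice of $c_0$.* The two estimates show that the average regret is at least $bMT\zeta(1/8-10\Delta)$. From $K\ge(L/\zeta)^\rho$ and the definition of $y$,

$$\Delta\le2L^{-\rho}(\zeta/\varepsilon_1)^\rho,\qquad\Delta^2\le4L^{-\rho}\max\big\{(\zeta/\varepsilon_2)^{\rho+2},\ (\zeta/\varepsilon_3)^{\rho+1}\big\}.$$

By (4), either $\varepsilon\le\varepsilon_1$ or $\varepsilon\le\min\{\varepsilon_2,\varepsilon_3\}$. In both cases a small $c_0$, depending only on $L$ and $\rho$, gives $\Delta\le1/160$. The regret is then at least $c_0bMT\varepsilon/16$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1, since $\varepsilon\le\max\{\varepsilon_1,\varepsilon_3\}=O(T^{-1/(\rho+1)})$.

For the lower bound, use the given weight law with $a=0$, $\pi=1/2$ and $y=\zeta=c_0T^{-1/(\rho+1)}$. Put $\Gamma_n=(\sum_mu_{(n,m)})_+\le M$ and

$$\chi=\mathbb E\,\mathrm{top}_b\big((\Gamma_n\theta_{n,1})_n\big)-\tfrac12\,\mathbb E\,\mathrm{top}_b(\Gamma).$$

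The subtracted term is the mean of $\sum_n\Gamma_n\theta_{n,1}$ over the $b$ indices with the largest $\Gamma_n$. With positive probability, one of these indices has $\theta_{n,1}=0$ while an index outside them has $\Gamma_n\theta_{n,1}>0$. Thus $\chi>0$, and $\chi$ does not depend on $T$.

In each slot the oracle earns $\zeta\chi+\frac\zeta2\mathbb E\,\mathrm{top}_b(\Gamma)$. By Lemma 4, the policy earns at most $\frac\zeta2\mathbb E\,\mathrm{top}_b(\Gamma)+\zeta MN\Delta/2$. Also $\Delta^2\le2ML^{-\rho}c_0^{\rho+1}$, so a small constant $c_0$ gives $MN\Delta\le\chi$. The regret is then at least $T\zeta\chi/2=\Omega(T^{\rho/(\rho+1)})$. ∎

## Appendix C: Proofs of Theorems 4 and 5

The lower bounds use an SBS that is competitive only in rare channel states. Let $N=2$ and $b=M=1$. The weight pairs $(u_1,u_2)$ are i.i.d. across slots, with one of the following laws.

- **Law 1** is uniform on the hexagon given by $\frac14\le u_1\le\frac34$, $\frac12\le u_2\le1$ and $0\le u_2-u_1\le\frac12$.
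- **Law 2** is uniform on $[\frac12,\frac34]\times[\frac34,1]$, so the weights are independent.

Every nonempty horizontal or vertical section of either region has length at least $1/4$. Hence both laws satisfy Assumption 2 with $\sigma=1/4$.

For $0<\zeta\le1/4$, let $\phi=\mathbb P(u_2-u_1\le\zeta/4)$. The hexagon has area $3/16$, and the event covers an area of at least $\zeta/16$ in it. Under Law 2, $\phi=\zeta^2/2$. So under Law $\kappa\in\{1,2\}$ we have $\phi\ge\zeta^\kappa/3$.

**Lemma 5 (A rarely competitive site).** Let both users have context $z_{i_t}$, where $i_t$ is drawn independently and uniformly from $K$ indices. Let the demand at SBS 2 equal $1/2$. Let the demand at SBS 1 in context $z_i$ be Bernoulli$(1/2+\theta_i\zeta)$. Averaged over uniform $\theta\in\{-1,1\}^K$, every policy has regret at least

$$\min\{K/(352\zeta),\ T\zeta\phi/32\}.$$

*Proof.* Fix $i$ and all signs other than $\theta_i$. Let $R^\pm$ be the expected regret in slots with $i_t=i$ when $\theta_i=\pm1$. Let $X$ count the rentals of SBS 1 in those slots.

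If $\theta_i=-1$, renting SBS 1 loses at least $u_1\zeta\ge\zeta/4$. If $\theta_i=1$ and $u_2-u_1\le\zeta/4$, failing to rent it loses at least $u_1\zeta-(u_2-u_1)/2\ge\zeta/8$.

If $\mathbb E^-X>1/(44\zeta^2)$, then $R^-\ge1/(176\zeta)$. Otherwise, use $\mathrm{kl}(\frac12-\zeta,\frac12+\zeta)\le22\zeta^2$. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation distance $1/2$.

In this second case, consider the event $\{i_t=i,\ u_2-u_1\le\zeta/4\}$, which has probability $\phi/K$. The current index and weights are independent of the past. Given the event, the probabilities of a wrong decision under the two signs therefore sum to at least $1/2$. Hence $R^++R^-\ge T\zeta\phi/(16K)$.

Averaging over the signs and summing over $i$ proves the lemma. ∎

*Proof of Theorem 4.* Choose $j^*$ so that $\delta=\delta_{j^*}$ lies in $[T^{-1/(\rho+3)},2T^{-1/(\rho+3)})$. By (7), the second term of (10) is at most $4NMT(11\delta)^2/(\sigma\mu_{\min})$. By Lemma 3, the third is $O(N\ell(M\delta^{1-\rho}+\delta^{-1-\rho}))$. Their sum is $O(T^{(\rho+1)/(\rho+3)}\log T)$.

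For the lower bound, take Law 1 and $\zeta=\frac14T^{-1/(\rho+3)}$. Use formula (11) for $\mu_1$, with baseline $1/2-\zeta$ and bump height $2\zeta$. This realizes every sign vector of Lemma 5 on $K\ge(L/(2\zeta))^\rho$ points by a Hölder function that is at least $1/4$. Both terms in Lemma 5 are then $\Omega(T^{(\rho+1)/(\rho+3)})$. ∎

*Proof of Theorem 5.* Fix Law $\kappa$ and a static policy with $K=h^D$ hypercubes. We bound its regret on two kinds of instance.

*Coarse grids.* Choose $z,z'$ in one hypercube at distance $1/(2h)$, and put $\zeta=\min\{1,L(2h)^{-\alpha}\}$. Let $\mu_1(x)=\mu_2(x)=(\zeta-L\|x-z\|^\alpha)_+$. In each slot, a fair coin assigns context $z$ to one SBS and $z'$ to the other. The decision is independent of this coin, so it loses at least $\zeta/4$ with probability at least $1/2$. The regret is

$$\Omega(TK^{-1/\rho}).\tag{12}$$

*Fine grids.* Apply Lemma 5 to the $K$ hypercube centers, with $\zeta=\frac14\min\{1,(K/T)^{1/(\kappa+2)}\}$. The lemma requires no smoothness. It gives average regret

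$$\Omega\big(T\min\{1,(K/T)^{(\kappa+1)/(\kappa+2)}\}\big).\tag{13}$$

For a static policy, the expected regret in hypercube $i$ depends on $\theta$ only through $\theta_i$. The average over all sign vectors thus equals the average over the two constant sign vectors. These correspond to $\mu_1\equiv1/2\pm\zeta$, which satisfy Assumption 1. Hence (13) holds on a valid instance.

The bound (12) decreases with $K$ and (13) is nondecreasing. They have the same order at $K=T^{(\kappa+1)\rho/((\kappa+1)\rho+\kappa+2)}$. For every $K$, one of them is therefore

$$\Omega\Big(T^{\frac{(\kappa+1)\rho+1}{(\kappa+1)\rho+\kappa+2}}\Big).$$

The cases $\kappa=1$ and $\kappa=2$ are the two claims. ∎

## Appendix D: Proof of Theorem 6

In Appendix A, only the proof of Lemma 2 uses disjoint coverage. It therefore suffices to construct events that satisfy (6) and (7) with $\sigma=\sigma_0/(kbM)$.

Fix a slot and a link $e=(n,m)$. Condition on $\mathcal F_t$ and on the gains and weights of all other links. The association now depends on $H_e$ only through the rank $i$ of $e$ among the at most $k$ links of user $m$. For each possible rank $i$, let $E_i(S)$ be the set of links that would be served under $S$. With both maxima taken over $|S|\le b$, define

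$$\beta_{e,i}=\max_{S:\,e\notin E_i(S)}\ \sum_{e'\in E_i(S)}v_{e'}\ -\ \max_{S:\,e\in E_i(S)}\ \sum_{e'\in E_i(S)\setminus\{e\}}v_{e'}.$$

The choices $S=\emptyset$ and $S=\{n\}$ show that both maxima are over nonempty families. Each $\beta_{e,i}$ is fixed by the conditioning. Set

$$A_e=\bigcup_i\{0\le\beta_{e,i}-u_e\mu_e\le2bMw_e\}.$$

If $\mu_e>0$, this event confines $u_e$ to at most $k$ fixed intervals, each of length $2bMw_e/\mu_e$. Assumption 3 gives (7).

For (6), work on $G$. Let $F=E^t(S^t)\setminus E^t(S^{*t})$ and $F^*=E^t(S^{*t})\setminus E^t(S^t)$. Canceling the common links in Step 3 of the algorithm gives

$$\sum_{e\in F}\bar v_e\ge\sum_{e\in F^*}\bar v_e\ge\sum_{e\in F^*}v_e.$$

It follows that $\mathrm{reg}^t\le\sum_{e\in F}w_e$. Since $|F|\le bM$, the links with $w_e<\mathrm{reg}^t/(2bM)$ contribute at most $\mathrm{reg}^t/2$ to this sum.

Let $e$ be any other link of $F$, and let $i$ be its actual rank. The first maximum in $\beta_{e,i}$ equals $U^t(S^{*t})$. The second maximum, plus $v_e$, lies between $U^t(S^t)$ and $U^t(S^{*t})$. Thus

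$$0\le\beta_{e,i}-v_e\le\mathrm{reg}^t\le2bMw_e,$$

so $A_e$ occurs. Hence $\mathrm{reg}^t\le\mathrm{reg}^t/2+\sum_{e\in F}w_e\mathbf 1_{A_e}$, which proves (6). Lemma 3 and the proof of Theorem 1 now apply unchanged. ∎
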